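# A Folk Theorem for Preemptive Market Entry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $N$ identical firms can enter a market once and irreversibly. Time is continuous, a firm earns nothing before it enters, and simultaneous attempts to enter all succeed. With two firms, preemption is known to be unavoidable in this setting. We show that this conclusion is reversed for many firms. Let demand be driven by one factor: a regular diffusion with natural boundaries, an exponential Lévy process with a Brownian part or, for a smooth demand curve, exponential growth. Let the filtration be quasi-left-continuous, and let the market never have room for all firms. Then an adapted entry path is a limit of exact subgame perfect equilibria as $N\to\infty$ if and only if every entrant has a nonnegative net present value. In particular, industry profit can approach that of a monopolist. If the market can fill up, the same criterion holds with the last entrant's option value in place of zero, for paths on which all firms have entered by the time the last one would.

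## 1 Introduction

In the duopoly of Fudenberg and Tirole (1985), the race to invest first continues until the leader is no better off than the follower. Steg (2016) extends this argument to arbitrary stochastic revenue streams and identifies when it can be escaped. Two firms can refrain from preempting each other only if an investment takes business away from the firm that is still waiting. In a new market there is no such business, and the race cannot be avoided.

One expects additional rivals to strengthen this conclusion. Argenziano and Schmidt-Dengler (2014) obtain a unique preemptive outcome for $N$ firms in a deterministic model without coordination failures. Bouis, Huisman and Kort (2009) compute the corresponding thresholds for geometric Brownian motion. For a large number of firms, the accepted benchmark is the competitive equilibrium of Leahy (1993) and Baldursson and Karatzas (1997), in which the option to wait is worthless. The open-loop equilibria of Grenadier (2002) approach this benchmark.

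This paper studies the entry game with $N$ identical firms. As in Fudenberg and Tirole (1985) and Riedel and Steg (2017), firms that try to enter at the same moment may fail to coordinate and enter together. We ask three questions.

- Which paths of aggregate investment are consistent with subgame perfection when $N$ is large?
- How much of the option value of waiting can survive free entry?
- Can investment occur in a falling market on the equilibrium path, starting from low demand?

Theorem 4.2 answers them for the one-factor models of Section 4, which include geometric Brownian motion. Suppose that the market never has room for all potential entrants. Then *the adapted limits of equilibrium entry paths are exactly the paths on which every entrant has a nonnegative net present value*. They include the competitive path, the monopoly path and the path without any entry. The equilibria are exact, and they use neither transfers nor a public randomization device.

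The usual reasons for a folk theorem are absent here. A firm that has entered can never act again, and the game has at most $N$ stages, the last two of which are the duopoly above. Collusion has to be started by something else.

Suppose that the market has room for $j$ more firms. Every active firm earns a rent $\ell>0$ if $j$ firms enter and loses $d$ if $j+1$ enter. If the firms coordinate on who enters, a firm that is already active gets $\ell$. Now let $j+1$ firms compete for the $j$ places by randomizing, and let $p$ be the probability that only $j$ of them enter. Their rents are dissipated, so $pj\ell=(1-p)(j+1)d$. The active firm then gets
$$p\ell-(1-p)d=\frac{p\ell}{j+1}.$$
When many places are open, this is much less than a ticket in a fair lottery over the places. Waiting for a lottery can therefore be enforced by the threat of a contest.

The rent $\ell$ vanishes as $N$ grows. However, the delay that it enforces does not, and neither does the profit that this delay yields to earlier entrants. A lottery over *their* places is then valuable enough to deter every previous deviation. The contest and the passage from such a prize to the folk theorem work for general revenue streams. The one-factor structure is used only to construct the prize.

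Using different continuation equilibria to support cooperation in a finite game is the idea of Benoit and Krishna (1985), and directing a punishment at the latest deviator follows Abreu (1988). The contest is a mixed-strategy entry game of the kind studied by Dixit and Shapiro (1986). Fudenberg and Tirole (1985) already show that rent equalization can fail with more than two adopters. Steg (2024), responding to Back and Paulsen (2009), sustains positive option values between two incumbents, but these invest repeatedly and can retaliate. Christensen and Oliú (2026) construct symmetric equilibria with delay in a winner-takes-all game whose single-agent value is infinite. To my knowledge, the limit outcomes of the entry game have not been characterized before.

Section 2 defines the game. Section 3 contains the results for general revenue streams, and Section 4 the folk theorem. Section 5 concludes. Appendix A provides two technical lemmas and Appendix B the remaining proofs.

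## 2 The model

Fix a probability space $(\Omega,\mathcal F,P)$ with a filtration $\mathbb F=(\mathcal F_t)$ satisfying the usual conditions. Let $\mathcal T$ be the set of stopping times with values in $[0,\infty]$, and write $E_\vartheta=E[\,\cdot\mid\mathcal F_\vartheta]$.

There are $N$ firms. A firm is *waiting* until it invests and *active* afterwards. Waiting firms earn nothing. If a fraction $q\in[0,1]$ of the firms is active, each active firm earns the flow $\pi_t(q)$, discounted to time $0$ and net of the capitalized investment cost. We assume that each $\pi(q)$ is progressively measurable, that $q\mapsto\pi_t(q)$ is continuous and strictly decreasing, and that
$$E\int_0^\infty\bigl(|\pi_t(0)|+|\pi_t(1)|\bigr)\,dt<\infty .$$
Write $\pi^k=\pi(k/N)$. For $N=2$ these are the revenues of the symmetric market entry case of Steg (2016).

### 2.1 The entry timing game

The game consists of at most $N$ *stages*, each of which ends when some firm invests. In a stage, every waiting firm chooses a *plan* $(\tau,\nu)$. It consists of a date $\tau\in\mathcal T$ and a *round* $\nu\in\{1,2,\dots,\infty\}$, drawn privately from an $\mathcal F_\tau$-measurable distribution. The firms with the lexicographically smallest plan invest, provided its date is finite. The date, the round and the investors become public, and the next stage starts at the same date.

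Rounds take no time, as in Simon and Stinchcombe (1989). A geometric distribution of $\nu$ corresponds to the intensity that Fudenberg and Tirole (1985) use to resolve preemption. Round $\infty$ allows a firm to stand aside while others compete. In the equilibria constructed below, no tie in round $\infty$ occurs, even after a unilateral deviation.

A *subgame* is given by the record of earlier stages, whose dates are stopping times, and a pair $(\vartheta,n)\in\mathcal T\times\mathbb N$ before which nobody has invested in the current stage. A *strategy* assigns a plan not earlier than $(\vartheta,n)$ to each subgame in which the firm is waiting. We impose the consistency conditions of Steg (2016), adapted to rounds. Plans agree on any event on which two subgames agree. Within a stage, a plan is only updated by conditioning as long as it has not been carried out with certainty.

Private draws are generated by independent uniform variables that are independent of $\mathcal F$. For fixed values of these variables, all investment dates are stopping times.

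### 2.2 Payoffs and equilibrium

A firm's *payoff* in a subgame at $\vartheta$ is the conditional expectation of its revenues from $\vartheta$ on. A strategy profile is a *subgame perfect equilibrium* if in no subgame a waiting firm can raise its payoff with positive probability by changing its plan. As there are finitely many stages, this also excludes deviations in several stages. An *equilibrium from $\vartheta$*, for a given set of active firms, is a subgame perfect equilibrium of the game that starts there. Such equilibria can be pasted along countable $\mathcal F_\vartheta$-measurable partitions.

A firm that expects the active fraction to stay at $q$ solves
$$\operatorname*{ess\,sup}_{\tau\ge\vartheta}E_\vartheta\int_\tau^\infty\pi_t(q)\,dt.\tag{2.1}$$
Let $\tau_q(\vartheta)$ be the latest solution. For $q=1$ this is the problem of the last entrant. Denote its value by $F_\vartheta$, and put $\tau_F=\tau_1$, $\bar\tau=\tau_F(0)$ and $M_\vartheta=E_\vartheta\int_\vartheta^\infty\pi_t(1)\,dt\le F_\vartheta$.

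We use the following facts (Steg, 2016, Lemma A.4 and its proof). The process $F$ is a uniformly integrable right-continuous martingale minus a continuous increasing process, and $\tau_F(t)$ is the first time from $t$ on at which the latter increases. Thus $\tau_F(\cdot)$ is nondecreasing, right-continuous and constant on $[t,\tau_F(t)]$. The process $F$ is a martingale on $[\vartheta,\tau_F(\vartheta)]$, and $F=M$ at $\tau_F(\vartheta)$.

A firm's *rent* at $\vartheta$ is its payoff minus $F_\vartheta$. By the martingale property, rents at different dates up to $\tau_F(\vartheta)$ can be compared like payoffs. All payoffs and rents are zero at $\vartheta=\infty$.

## 3 Equilibrium characterization

### 3.1 Sufficient equilibrium conditions

We need one equilibrium that punishes a firm for refusing to invest and another that punishes it for investing too early.

#### 3.1.1 Preemption

Put $L^N=M$ and $\sigma_N=\tau_F$. For $k=N-1,\dots,1$ define
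$$L^k_\vartheta=L^{k+1}_\vartheta+E_\vartheta\int_\vartheta^{\sigma_{k+1}(\vartheta)}(\pi^k_t-\pi^{k+1}_t)\,dt,\qquad 
\sigma_k(t)=\inf\{s\ge t: L^k_s>F_s\}\wedge\tau_F(t).\tag{3.1}$$
Then $L^1\ge\dots\ge L^N$ and $\sigma_1\le\dots\le\sigma_N$. The value $L^k_\vartheta$ is the payoff of one of $k$ active firms if the $j$-th entry occurs at $\sigma_j(\vartheta)$ for all $j>k$. Let
$$R^k=L^k-F,\qquad \ell=(R^1)^+,\qquad J=\#\{k:R^k>0\}\le N-1 .$$
We call $J$ the number of *places* in the market. Each place is worth the rent $\ell$.

**Lemma 3.1.** *The processes $L^k$ can be chosen right-continuous, and the following hold for all $\vartheta\in\mathcal T$.*

*(i) $R^k_\vartheta=\ell_\vartheta$ for $k\le J_\vartheta$, and $R^k_\vartheta\le0$ for $k>J_\vartheta$. Moreover, $R^k_{\sigma_k(\vartheta)}\ge0$ for all $k$.*

*(ii) For every stopping time $\tau\in[\vartheta,\tau_F(\vartheta)]$,*
$$E_\vartheta\Bigl[\int_\vartheta^\tau\pi^k_t\,dt+R^k_\tau\Bigr]-R^k_\vartheta
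=E_\vartheta\sum_{j=k}^{N-1}\int_{\sigma_{j+1}(\vartheta)}^{\sigma_{j+1}(\tau)}(\pi^j_t-\pi^{j+1}_t)\,dt\ \ge0 .$$

*(iii) $\ell_\vartheta\le\max_kE_\vartheta\int_\vartheta^\infty(\pi^k_t-\pi^{k+1}_t)\,dt$, and $\ell_\vartheta=0$ where $E_\vartheta\int_\vartheta^\infty\pi_t(0)\,dt\le0$.*

*(iv) Where $\tau_{k/N}(\vartheta)=\vartheta$, we have $\sigma_k(\vartheta)=\vartheta$, and either $\ell_\vartheta=0$ or $J_\vartheta\ge k$.*

Part (ii) measures what active firms gain when the race among the others is postponed.

**Proposition 3.2 (Queue).** *Let $k<N$ firms be active at $\vartheta$, and fix any order of the waiting firms. There is an equilibrium from $\vartheta$ in which they enter in that order, the $j$-th entry occurring at $\sigma_j(\vartheta)$ for every $j>k$. Active firms have rent $R^k_\vartheta$ and waiting firms have nonnegative rents. The first $(J_\vartheta-k)^+$ firms in the order have rent $\ell_\vartheta$, and the last has rent $0$.*

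This is the familiar preemption outcome, formulated for general revenue streams. Each entry occurs as soon as the last firm in the queue would like to take the place. A firm that misses its turn is sent to the back.

#### 3.1.2 Punishing an early entrant

In the queue, a firm that has entered out of turn keeps the full value of a place. Most of that value can be taken away from it if many places are still open. Put
$$w^k=\frac{\ell}{(J-k)^++1},$$
which is nondecreasing in $k$ and at most $\ell$.

**Proposition 3.3 (Contest).** *If $k\ge1$ firms are active at $\vartheta$, there is an equilibrium from $\vartheta$ in which each of them has a rent of at most $w^k_\vartheta$.*

#### 3.1.3 Equilibria without preemption

An early entrant can now be held to a rent of at most $\ell$. All such deviations are therefore deterred by a future prize whose expected value stays above $\ell$. Say that a stopping time $T\le\bar\tau$ *carries a reserve for $K<N$ entrants* if there is an integrable, $\mathcal F_T$-measurable $Z\ge0$ with two properties.

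- **(R1)** For every set of at most $K$ active firms, there is an equilibrium from $T$ in which every firm, active or waiting, has a rent of at least $Z$, and all investment dates are at most $\bar\tau$.
- **(R2)** $\ell_\vartheta\le E_\vartheta Z$ on $\{\vartheta<T\}$ for all $\vartheta\in\mathcal T$.

**Theorem 3.4.** *Let $T$ carry a reserve for $K$ entrants. Let $\theta_1\le\dots\le\theta_K$ be stopping times, put $k_t=\#\{i:\theta_i\le t\}$, and suppose that*
$$E_{\theta_i}\int_{\theta_i}^T\pi_t^{k_t}\,dt\ge0\quad\text{on }\{\theta_i<T\},\qquad i=1,\dots,K.\tag{3.2}$$
*Then there is a subgame perfect equilibrium in which exactly $k_t$ firms are active at every $t<T$, and all investment dates are at most $\bar\tau$.*

Condition (3.2) only asks that entrants break even. It does not matter how profitable an additional entry would be at the scheduled number of firms.

### 3.2 Necessary equilibrium conditions

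An *entry path* is an adapted, right-continuous, nondecreasing process $Q$ with values in $[0,1]$, where $Q_{0-}=0$. It is a *limit outcome* if there are subgame perfect equilibria of the $N$-firm games whose fractions $Q^N$ of active firms satisfy
$$d(Q^N,Q):=E\int_0^\infty e^{-t}|Q^N_t-Q_t|\,dt\longrightarrow0\qquad(N\to\infty).$$
Here the expectation includes the private draws.

The entrant of rank $u$ invests at $\theta(u)=\inf\{t:Q_t>u\}$. Let $V^Q_t=E_t\int_t^\infty\pi_s(Q_s)\,ds$ be the right-continuous value of an active firm. Call $Q$ *viable* if
$$V^Q_{\theta(u)}\ge F_{\theta(u)}\quad\text{a.s. for all }u\in[0,1).\tag{3.3}$$
By right-continuity it suffices to check almost every $u$.

**Proposition 3.5.** *If $\mathbb F$ is quasi-left-continuous, every limit outcome is viable.*

A waiting firm can always secure $F$. Quasi-left-continuity means that martingales do not jump at predictable times. It rules out that firms enter just before a scheduled announcement while the limit path records them as entering with it.

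### 3.3 Many firms

Reserves that occur late enough turn the necessary condition into a sufficient one.

**Theorem 3.6.** *Let $\bar q\in(0,1]$ and let $T_n\uparrow\bar\tau$ be stopping times. Suppose that for every $\delta\in(0,\bar q)$ and every sufficiently large $n$, the time $T_n$ carries a reserve for $\lfloor(\bar q-\delta)N\rfloor$ entrants for all sufficiently large $N$. Then every viable entry path with $Q\le\bar q$ and $Q=1$ on $[\bar\tau,\infty)$ is a limit outcome.*

Holding back a small mass $\delta$ of entrants gives all others a strictly positive margin. With high probability, this margin covers the revenues after $T_n$ that (3.2) ignores.

## 4 Applications

Let
$$\pi_t(q)=e^{-rt}\bigl(X_tD(q)-rI\bigr),\tag{4.1}$$
where $r,I>0$ and $D$ is continuous and strictly decreasing with $D(0)>0$. Throughout this section $\mathbb F$ is quasi-left-continuous. The demand factor $X$ is strong Markov with respect to $\mathbb F$, starts from a constant, satisfies $G(x):=E_x\int_0^\infty e^{-rt}X_t\,dt<\infty$ for all $x>0$, and is of one of the following types.

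- **(a)** $X$ is a diffusion on $(0,\infty)$ with locally Lipschitz coefficients, positive volatility and natural boundaries.
- **(b)** $\log X$ is a Lévy process with a nonzero Brownian part. It may jump in both directions.
- **(c)** $X_t=X_0e^{\mu t}$ with $0<\mu<r$, and $D$ is continuously differentiable with $D'<0$.

The augmented filtration of $X$ is quasi-left-continuous in all three cases.

Problem (2.1) is solved by investing when $X$ reaches or exceeds a threshold $x^*(q)$, which is finite if and only if $D(q)>0$ (Lemma A.2). Put
$$x_F=x^*(1),\qquad \bar q=\sup\{q:D(q)>0\},\qquad T_y=\inf\{t:X_t\ge y\}.$$
We speak of *free entry* if $D(1)\le0$, so that the market never has room for all firms. Then $F=0$ and $\bar\tau=\infty$.

### 4.1 The folk theorem

**Proposition 4.1.** *Let $0<\delta<\bar q$ and $x^*(\bar q-\delta/4)<y<x_F$. For all sufficiently large $N$, the time $T_y$ carries a reserve for $\lfloor(\bar q-\delta)N\rfloor$ entrants.*

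When demand reaches $y$, a first lottery admits a group of firms. The others then wait for a second lottery, after which the queue takes over. During the wait, the number of open places is of order $N$. An early entrant thus gets only a fraction of order $1/N$ of the value of a place, whereas the second lottery offers every firm a fixed fraction. This keeps the length of the wait, and hence the rent of the first group, bounded away from zero in expectation. Both lotteries are generated by a few firms that are certain to enter and toss coins over the round in which they do so.

**Theorem 4.2.** *Consider the model (4.1) in any of the cases (a)–(c).*

*(i) Under free entry, an entry path $Q$ is a limit outcome if and only if*
$$E_{\theta(u)}\int_{\theta(u)}^\infty e^{-r(t-\theta(u))}X_tD(Q_t)\,dt\ \ge\ I\quad\text{on }\{\theta(u)<\infty\},\text{ for all }u\in[0,1).$$

*(ii) Without free entry, an entry path with $Q=1$ on $[\bar\tau,\infty)$ is a limit outcome if and only if it is viable. In case (c) there are no other limit outcomes.*

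*(iii) For $\delta$ and $y$ as in Proposition 4.1 there is an $N_0$ with the following property. For $N\ge N_0$, every schedule of at most $(\bar q-\delta)N$ entries that satisfies (3.2) with $T=T_y$ is followed exactly before $T_y$ in some subgame perfect equilibrium.*

The number $N_0$ does not depend on the schedule. Neither the schedule nor the path $Q$ has to be Markovian.

### 4.2 The option value of waiting

The average payoff per firm along a path $Q$ is $W(Q)=E\int_0^\infty Q_t\pi_t(Q_t)\,dt$. A monopolist who owns all investment options attains $W^*=\sup_QW(Q)$.

**Corollary 4.3.** *In the model (4.1) with free entry, the limits of average equilibrium payoffs as $N\to\infty$ are exactly the numbers in $[0,W^*]$.*

### 4.3 Examples

Let $X$ be a geometric Brownian motion with drift $\mu<r$ and volatility $v>0$, and let $D(q)=1-q$. Let $\beta>1$ solve $\frac12v^2\beta(\beta-1)+\mu\beta=r$, and put $p^*=\frac{\beta}{\beta-1}(r-\mu)I$ and $\bar X_t=\sup_{s\le t}X_s$.

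The path $Q_t=(1-p/\bar X_t)^+$ keeps the price $X_tD(Q_t)$ at or below $p$. Each entrant has the current net value $(p/p^*-1)I$ (Dixit and Pindyck, 1994, Chapter 8). The competitive equilibrium has $p=p^*$. By Theorem 4.2, *every* $p\ge p^*$ gives a limit outcome. So does the monopoly path $\frac12(1-p^*/\bar X_t)^+$, and so does $Q\equiv0$.

Next, choose $q\in(0,1)$ and $y_1>y_2$ with $y_2D(q)\ge(r-\mu)I$. Let a mass $q$ of firms enter when demand first falls to $y_2$ after having reached $y_1$, with no other entry. This path is viable and hence a limit outcome. Grenadier (1996) and Steg (2016, Section 4.1.1) obtain investment in a falling market in subgames that start above the preemption region. With many firms it can occur on the equilibrium path from any initial level of demand.

## 5 Conclusion

In the one-factor entry models considered here, free entry and subgame perfection imply, in the limit, only that entrants break even. The prediction that competition destroys the option value of waiting therefore requires an equilibrium selection or a different rule for simultaneous moves. The construction relies on the possibility that too many firms enter at once, although such an accident never happens on its equilibrium paths.

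The results are for identical firms in continuous time, and the equilibria depend on the history of play. Theorem 3.6 reduces other specifications of uncertainty to finding a reserve, but we do not claim that one always exists. For stochastic markets that can fill up, we have not determined which viable paths with entry after $\bar\tau$ are limit outcomes.

## A Technical results

**Lemma A.1.** *Let $k$ firms be active at $\vartheta$.*

*(i) (Waiting.) Let $\vartheta'\in[\vartheta,\tau_F(\vartheta)]$ be a stopping time, and let an equilibrium from $\vartheta'$ give every waiting firm a rent of at least $\xi$. Suppose that $E_\tau\xi\ge w^{k+1}_\tau$ on $\{\tau<\vartheta'\}$ for all stopping times $\tau\ge\vartheta$. Then there is an equilibrium from $\vartheta$ in which all firms wait until $\vartheta'$ and then play the given one.*

*(ii) (Admission.) Let $B$ be a nonempty set of waiting firms. Let an equilibrium from $\vartheta$, with $B$ active as well, give the active firms a nonnegative rent and every waiting firm at least $w_\vartheta^{k+|B|+1}$. Then there is an equilibrium from $\vartheta$ in which $B$ invests at once and the given one follows.*

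*(iii) (Lottery.) Let $A$ be a set of $s$ waiting firms. For each $C\subseteq A$, let $e_C$ be an equilibrium from $\vartheta$ with $C$ active as well. Suppose that every firm in $A$ has the same rent in all $e_C$ and plans to invest at date $\vartheta$ in $e_\emptyset$. Suppose that the rent of every other waiting firm, averaged over the $2^s$ sets $C$, is at least $w_\vartheta^{k+s+1}$. Then there is an equilibrium from $\vartheta$ in which a uniformly random set $C$ invests in round 1 and $e_C$ follows.*

*Proof.* Any record not mentioned below is followed by a queue. An equilibrium from $\vartheta$ can also be started in round 2, by shifting the rounds at that date. This is how play continues if nobody invests in round 1.

(i) Before $\vartheta'$, each firm uses its plan from $\vartheta'$. An investment before $\vartheta'$ is followed by the contest. A plan with date $\tau$ yields a rent of at most $w^{k+1}_\tau$ on $\{\tau<\vartheta'\}$. On $\{\tau\ge\vartheta'\}$ it is a deviation from the given equilibrium.

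(ii) The firms in $B$ invest in round 1. If exactly $B\setminus\{i\}$ invests, for some $i\in B$, a queue follows with $i$ last. Refusing thus yields a rent of at most $0$. If another firm joins $B$, the contest follows and gives it at most $w_\vartheta^{k+|B|+1}$.

(iii) The firms in $A$ invest in round 1 independently with probability $\frac12$. They are indifferent about doing so, and later deviations are deviations from some $e_C$. If another firm invests in round 1, the contest follows and gives it at most $w_\vartheta^{k+s+1}$. ∎

Let $H_x$ denote the first visit of $X$ to $x$.

**Lemma A.2.** *The following hold in the model (4.1).*

*(i) There is an increasing homeomorphism $g$ of $(0,\infty)$ such that the unique solution of (2.1) is $\inf\{t\ge\vartheta:X_t\ge x^*(q)\}$. Here $x^*(q)=g^{-1}(rI/D(q))$ if $D(q)>0$, and $x^*(q)=\infty$ otherwise. In case (c), $g(x)=x$.*

*(ii) $G$ is nondecreasing and $G(0+)=0$.*

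*(iii) For every compact interval in $(0,\infty)$ and every $\varepsilon>0$, there is a $c>0$ such that for all $x\le x'$ in the interval,*
$$E_x\bigl[e^{-rH_{x'}};\ x-\varepsilon\le X_t\le x'\text{ for all }t\le H_{x'}\bigr]\ge c .$$
*In cases (a) and (b), the same holds for $x'\le x$ with the bounds $x'\le X_t\le x+\varepsilon$.*

*Proof.* (i) We use the running-maximum argument of Bank and Föllmer (2003). It requires a function $g$ with
$$G(x)=E_x\int_0^\infty e^{-rt}g(\bar X_t)\,dt.\tag{A.1}$$
In case (c), take $g(x)=x$. In case (b), let $\mathbf e$ be an independent exponential time with rate $r$. By the Wiener–Hopf factorization, $X_{\mathbf e}/\bar X_{\mathbf e}$ is independent of $\bar X_{\mathbf e}$. Hence $g(x)=xE[X_{\mathbf e}/\bar X_{\mathbf e}]$ works.

In case (a), let $S$ be the scale function, $\mathfrak m$ the speed measure and $\psi$ the increasing fundamental solution for the rate $r$. The Green function of the diffusion killed at $y\ge x$ gives
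$$E_x\int_0^{T_y}e^{-rt}h(X_t)\,dt=\psi(x)\int_x^y\psi(z)^{-2}\Bigl(\int_0^zh\psi\,d\mathfrak m\Bigr)dS(z).$$
For $h=1$ this is the discounted occupation measure of $\bar X$. Comparing with $h(z)=z$ yields (A.1) for
$$g(z)=\int_0^zu\,\psi(u)\,\mathfrak m(du)\Big/\int_0^z\psi\,d\mathfrak m .$$
This function is continuous, strictly increasing and below $z$. Natural boundaries imply $\psi(0+)=0$ and $\int^\infty\psi\,d\mathfrak m=\infty$ (Borodin and Salminen, 2002, Chapter II), so $g(\infty)=\infty$.

By (A.1) and the strong Markov property, the payoff of $\tau\ge\vartheta$ in (2.1) is
$$E_\vartheta\int_\tau^\infty e^{-rt}\Bigl(D(q)\,g\bigl(\sup\nolimits_{[\tau,t]}X\bigr)-rI\Bigr)dt .$$
Let $D(q)>0$. Taking the supremum over $[\vartheta,t]$ instead gives an upper bound, which is exact for the stated passage time. The new integrand is strictly negative before that time. It is strictly positive afterwards, because $X$ immediately exceeds any level from which it starts. This proves optimality and uniqueness. If $D(q)\le0$, then $\pi(q)<0$ and only $\tau=\infty$ is optimal.

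(ii) In cases (b) and (c), $G$ is linear. In case (a), monotonicity follows from pathwise comparison. For $x\le y$ we have $G(x)\le y/r+G(y)\psi(x)/\psi(y)$, so $G(0+)=0$.

(iii) Case (c) is immediate. In case (a), for small $\varepsilon$ the expectation is continuous and positive in $(x,x')$. In case (b), $\log X$ creeps in both directions, and the probability of passing a level at distance $h$ without overshoot tends to $1$ as $h\downarrow0$ (Bertoin, 1996, Sections III.2 and VI.4). The passage time tends to $0$. Hence every sufficiently short step is completed with probability at least $\frac12$ before time $1$, without overshoot and without a retreat of prescribed size. A bounded number of such steps leads from $x$ to $x'$. ∎

## B Proofs

**Proof of Lemma 3.1.** Suppose that $\sigma_{k+1}(\cdot)$ and $L^{k+1}$ are right-continuous. Then $L^k-L^{k+1}$ is the optional projection of a right-continuous process dominated by an integrable variable, so it is right-continuous (cf. Steg, 2016, Lemma A.4). The set $\{s:L^k_s>F_s\}$ is then open to the right, which makes $\sigma_k(\cdot)$ right-continuous. Each $\sigma_k(\cdot)$ is also nondecreasing and constant on $[t,\sigma_k(t)]$.

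(i) If $R^{k+1}_\vartheta>0$, then $\sigma_{k+1}(\vartheta)=\vartheta$ and $R^k_\vartheta=R^{k+1}_\vartheta$. This gives the first claim. The second follows from right-continuity and from $L^k\ge M=F$ at $\tau_F(\vartheta)$.

(ii) By (3.1),
$$E_\vartheta\Bigl[\int_\vartheta^\tau\pi^k_t\,dt+L^k_\tau\Bigr]=M_\vartheta+E_\vartheta\sum_{j=k}^{N-1}\int_\vartheta^{\sigma_{j+1}(\tau)}(\pi^j_t-\pi^{j+1}_t)\,dt .$$
Subtract the same equation for $\tau=\vartheta$ and use $E_\vartheta F_\tau=F_\vartheta$.

For $\tau=\sigma_{k+1}(\vartheta)$, the right-hand side of (ii) vanishes and $R^k_\tau\ge R^{k+1}_\tau\ge0$. Therefore
$$R^k_\vartheta\ge E_\vartheta\int_\vartheta^{\sigma_{k+1}(\vartheta)}\pi^k_t\,dt.\tag{B.1}$$

(iii) If $\ell>0$, then $\ell=R^J\le R^J-R^{J+1}$, and (3.1) gives the bound. As $F\ge0$, also $R^1_\vartheta\le L^1_\vartheta\le E_\vartheta\int_\vartheta^\infty\pi_t(0)\,dt$.

(iv) For $k=N$, $\sigma_k(\vartheta)=\vartheta$ holds by definition. Let $k<N$ and consider the event on which $\tau_{k/N}(\vartheta)=\vartheta<\sigma_k(\vartheta)$. There $\sigma_{k+1}(\vartheta)>\vartheta$. Since $\vartheta$ is the latest solution of (2.1), the right-hand side of (B.1) is strictly positive. This forces $\sigma_k(\vartheta)=\vartheta$, so the event is null. Finally, $\sigma_k(\vartheta)=\vartheta$ implies $R^1_\vartheta=\dots=R^k_\vartheta$. ∎

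**Proof of Proposition 3.2.** We use backward induction on $k$. A single waiting firm solves (2.1) for $q=1$, so let at least two firms be waiting.

In a subgame at $\vartheta$, all of them choose the date $\sigma=\sigma_{k+1}(\vartheta)$. Put $j=\max\{J_\sigma-k,1\}$, which is less than $N-k$. In each round at date $\sigma$, the first $j$ firms in the order are called, and those that do not invest are moved to the back. Each firm plans to invest in the next round in which it is called. After any investment, the queue for the resulting order follows. These plans are consistent.

If $j>1$, then $\sigma_{k+1}(\vartheta)=\dots=\sigma_{k+j}(\vartheta)$. The entry dates and the rent of the active firms are therefore as claimed. Every firm enters by $\tau_F(\vartheta)$, with a nonnegative rent by Lemma 3.1(i). The first $(J_\vartheta-k)^+$ enter at once and get $\ell_\vartheta$. The last enters at $\tau_F(\vartheta)$ and has rent $0$.

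There are three ways to deviate, and none yields a positive rent.

- Investing at $\tau<\sigma$ yields $R^{k+1}_\tau\le0$.
- Joining the called firms yields $R^{k+j+1}_\sigma\le0$, because $k+j+1>J_\sigma$.
- A called firm that does not invest becomes last. If $j>1$, the stage ends and its rent is $0$. If $j=1$, another firm invests in the next round. The deviator then gets $R^{k+2}_\sigma\le0$ by joining it and $0$ otherwise. ∎

**Proof of Proposition 3.3.** All processes are evaluated at $\vartheta$, and we argue on each event on which $J$ is constant. Let $j=J-k$. For $j\le0$ use a queue. It gives active firms the rent $a_j:=R^{J-j}$, where $a_0=\ell$ and $a_j\le0$ for $j<0$.

For $j\ge0$ we prove the following claim by induction. *For any $j+1$ waiting firms, called contestants, there is an equilibrium from $\vartheta$ in which the contestants have rent $0$, the other waiting firms have nonnegative rents, and the active firms have a rent $a_j\in[0,\ell/(j+1)]$. The rent $a_j$ does not depend on the identities of the firms, and it is positive if $a_{-1}<0$.* There are enough waiting firms because $J\le N-1$. For $j=0$, put the contestant last in the queue.

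Let $j\ge1$. Write $b_n(i)=\binom ni p^i(1-p)^{n-i}$ and
$$\varphi(p)=\sum_{i=0}^jb_j(i)\,a_{j-1-i}.$$
If $a_{-1}=0$, take $p=1$. Otherwise $\varphi(0)>0>\varphi(1)$, and we take the smallest root $p\in(0,1)$. In both cases $\varphi(p)=0$ and $p$ is $\mathcal F_\vartheta$-measurable.

Each contestant invests with probability $p$ in every round at date $\vartheta$. The other waiting firms choose $(\vartheta,\infty)$. If $i$ firms invest, the equilibrium for $j-i$ follows. When $i\le j$ and all investors were contestants, its contestants are the remaining ones. In subgames of this stage at later dates, a queue is played.

A contestant gets $\varphi(p)=0$ by investing in any round. It also gets $0$ if the others end the stage first, which they otherwise do in finitely many rounds. All of its plans are thus optimal.

Another waiting firm that invests in some round gets $\sum_{i=0}^{j+1}b_{j+1}(i)a_{j-1-i}$. For $i\le j$ we have $b_{j+1}(i)=b_j(i)(j+1)(1-p)/(j+1-i)$. Since $a_{j-1-i}\ge0$ for $i<j$ and $a_{-2}\le0$, the sum is at most $(j+1)(1-p)\varphi(p)=0$. Standing aside is thus optimal.

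It remains to bound the rent of an active firm. We have $\sum_{i=1}^{j+1}i\,b_{j+1}(i)a_{j-i}=(j+1)p\,\varphi(p)=0$, and hence
$$a_j=\sum_{i=1}^{j+1}\frac{b_{j+1}(i)}{1-b_{j+1}(0)}\,a_{j-i}
=\frac1{j+1}\sum_{i=1}^{j}\frac{b_{j+1}(i)}{1-b_{j+1}(0)}\,(j+1-i)\,a_{j-i}.$$
By induction, $(j+1-i)a_{j-i}\in[0,\ell]$ in the last sum, so $0\le a_j\le\ell/(j+1)$. If $a_{-1}<0$, then $p\in(0,1)$ and all its terms are positive. ∎

**Proof of Theorem 3.4.** On $\{T=0\}$, use (R1). Put $\theta_0=0$ and $\theta_{K+1}=\infty$. For $i=K,\dots,0$ we construct, on $\{\theta_i<T\}$, an equilibrium from $\theta_i$ with firms $1,\dots,i$ active. It follows the schedule before $T$, continues as in (R1), and gives every waiting firm a rent of at least $E_{\theta_i}Z$.

Let $\vartheta'=\theta_{i+1}\wedge T$. Where $\vartheta'=T$, use (R1) from $\vartheta'$. Where $\vartheta'<T$, consider the equilibrium already constructed for $i+1$. By (3.2) and (R1), it gives the active firms a rent of at least $E_{\vartheta'}Z\ge0$. It gives the waiting firms at least $E_{\vartheta'}Z\ge\ell_{\vartheta'}$. Lemma A.1(ii) therefore allows us to admit firm $i+1$ at $\vartheta'$.

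In both cases, each of the firms $i+1,\dots,N$ has a rent of at least $E_{\vartheta'}Z$ at $\vartheta'$. By (R2) and Lemma A.1(i), they wait from $\theta_i$ until $\vartheta'$. ∎

**Proof of Proposition 3.5.** *Step 1. In any equilibrium, a waiting firm has a nonnegative rent in every subgame.* Use induction on the number of waiting firms and consider the plan $(\tau_F(\vartheta),\infty)$. If others invest first, the firm gets at least $F$ at that date. Otherwise it gets at least $M=F$ at $\tau_F(\vartheta)$. The claim follows because $F$ is a martingale up to that time.

*Step 2.* Let $Q^N\to Q$ be equilibrium paths, and write $V=V^Q$. Consider a firm with the plan $(\tau,\nu)$ at the start of some stage. Change this plan to $(\tau_F(\tau),\infty)$ on $\{V_\tau<F_\tau\}$, keeping the draws of this stage fixed. The change matters only where the firm would have invested at $\tau$. For fixed draws this event is in $\mathcal F_\tau$, and on it the new plan yields at least $F_\tau$, as in Step 1.

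The deviation cannot be profitable. Summing over firms and over the countably many sequences of rounds and sets of investors, with their probabilities, gives
$$E\int_{[0,\infty)}\mathbf 1_{\{V_t<F_t\}}\Bigl(\int_t^\infty\pi_s(Q^N_s)\,ds-F_t\Bigr)dQ^N_t\ \ge\ 0 .$$
Replacing $Q^N$ by $Q$ in the inner integral causes an error of at most $E\int_0^\infty|\pi_s(Q^N_s)-\pi_s(Q_s)|\,ds$. This vanishes by dominated convergence. For fixed draws $Q^N$ is adapted, so the inner integral can then be replaced by its optional projection $V_t$. With $\theta^N(u)=\inf\{t:Q^N_t>u\}$ we obtain
$$\int_0^1E\bigl[(F-V)^+_{\theta^N(u)}\bigr]\,du\longrightarrow0.\tag{B.2}$$

*Step 3.* We have $d(Q^N,Q)=E\int_0^1|e^{-\theta^N(u)}-e^{-\theta(u)}|\,du$. Along a subsequence, therefore, $\theta^N(u)\to\theta(u)$ a.s. for almost all $u$ and almost all draws. Fix these, and consider the stopping times $\inf_{N'\ge N}\theta^{N'}(u)$, which increase to $\theta(u)$.

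Where they stay strictly below a finite $\theta(u)$, the process $F-V$ does not jump at $\theta(u)$. Indeed, it is a martingale plus a continuous process, and $\mathbb F$ is quasi-left-continuous. Where they reach $\theta(u)$, right-continuity applies. So $(F-V)_{\theta^N(u)}\to(F-V)_{\theta(u)}$ on $\{\theta(u)<\infty\}$. Fatou's lemma and (B.2) give (3.3) for almost every $u$. ∎

**Proof of Theorem 3.6.** Fix $\delta\in(0,\bar q)$ and put
$$\gamma_t=\min_{\delta\le q\le1}\bigl(\pi_t(q-\delta)-\pi_t(q)\bigr)>0,\qquad
\Gamma_t=E_t\int_{t\wedge\bar\tau}^{\bar\tau}\gamma_s\,ds,\qquad
\Delta^n_t=E_t\int_{T_n}^{\bar\tau}|\pi_s(0)|\,ds .$$
Let $\rho_n=\inf\{t:\Gamma_t\le\Delta^n_t\}\wedge T_n$.

A nonnegative supermartingale stays at zero once it or its left limit has vanished. Hence $\Gamma$ is a.s. bounded away from zero on compact subsets of $[0,\bar\tau)$. By Doob's inequality and monotonicity, $\sup_t\Delta^n_t\to0$ a.s. It follows that $\rho_n\to\bar\tau$ a.s.

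For $i\le K=\lfloor(\bar q-\delta)N\rfloor$, let $\theta_i=\theta(\delta+i/N)$ if this time is less than $\rho_n$, and $\theta_i=\infty$ otherwise. For $t\ge\theta_i$ we have $k_t/N\le Q_t-\delta$, and thus
$$\pi_t(Q_t)+\gamma_t\le\pi^{k_t}_t\le\pi_t(0).$$
Since $Q=1$ from $\bar\tau$ on, viability gives $E_{\theta_i}\int_{\theta_i}^{\bar\tau}\pi_t(Q_t)\,dt=V^Q_{\theta_i}-F_{\theta_i}\ge0$ on $\{\theta_i<T_n\}$. On this event, therefore,
$$E_{\theta_i}\int_{\theta_i}^{T_n}\pi_t^{k_t}\,dt\ \ge\ E_{\theta_i}\int_{\theta_i}^{\bar\tau}\bigl(\pi_t(Q_t)+\gamma_t\bigr)dt-\Delta^n_{\theta_i}\ \ge\ \Gamma_{\theta_i}-\Delta^n_{\theta_i}\ \ge\ 0 .$$

So Theorem 3.4 applies for large $n$ and then all large $N$. Its equilibrium path satisfies $|Q^N_t-Q_t|\le\delta+1/N$ for $t<\rho_n$, and $Q^N_t=Q_t=1$ for $t\ge\bar\tau$. Thus
$$d(Q^N,Q)\le\delta+1/N+E\bigl[e^{-\rho_n}-e^{-\bar\tau}\bigr].$$
Letting $N\to\infty$, then $n\to\infty$ and then $\delta\to0$ shows that the distance from $Q$ to the set of equilibrium paths tends to zero. ∎

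**Proof of Proposition 4.1.** By backward induction in (3.1) and the strong Markov property, $\ell_t=e^{-rt}\lambda_N(X_t)$ for a function $\lambda_N$. Lemma 3.1(iii) gives
$$\lambda_N\le\omega_NG,\qquad \omega_N:=\max_k\bigl(D(\tfrac kN)-D(\tfrac{k+1}N)\bigr)\to0.\tag{B.3}$$

Let $k\le(\bar q-\delta)N$ firms be active. Fix an integer $s$ with $2^s\ge4/\delta$, and put
$$a=x^*(\bar q-\delta/4),\quad k^*=\lfloor(\bar q-\delta/4)N\rfloor,\quad m=\lceil\delta N/4\rceil,\quad \alpha=2^{-s},\quad\kappa=\frac5{\delta N}.$$
Each lottery will select $s+m$ firms, so put $k_1=k+s+m$ and $k_2=k_1+s+m$. For large $N$, uniformly in $k$, we have $k^*-k_2\ge\delta N/5$ and $2\kappa\le\alpha$. By Lemmas A.2(i) and 3.1(iv),
$$X_t\ge a\quad\Longrightarrow\quad \sigma_{k^*}(t)=t,\quad \ell_t=0\text{ or }J_t\ge k^*,\quad w^j_t\le\kappa\ell_t\text{ for all }j\le k_2.\tag{B.4}$$
In each lottery we choose a set $A$ of $s$ waiting firms and cover the other waiting firms by groups $B_C$, $C\subseteq A$, of exactly $m$ members. The groups may overlap. This is possible because $2^sm\ge N$ and $k_2\le N$.

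*Step 1: a target state.* Fix $y<y'<z<x_F$ and let $\Lambda_N=\sup_{[a,z]}\lambda_N$. We claim that there are states $x_N\in[a,z]$, a constant $c>0$ and numbers $\varepsilon_N\to0$ such that, for large $N$,
$$\Lambda_N\le\varepsilon_NN\lambda_N(x_N),\qquad E_y\bigl[e^{-r\eta};\ X_t\in[a,z]\text{ for all }t\le\eta\bigr]\ge c.\tag{B.5}$$
Here $\eta$ is the first visit to $x_N$ from $H_{y'}$ on.

In cases (a) and (b), choose $x_N$ with $\lambda_N(x_N)\ge\Lambda_N/2$. Then apply Lemma A.2(iii) twice, with $\varepsilon=\min\{y-a,z-y'\}$.

In case (c), the second inequality holds for any $x_N\in[y',z]$. For the first, let $X$ start at $a$ and put $t_j=\tau_{j/N}(0)$. We show by backward induction on $j$ that, for $t\le\bar\tau$,
$$R^j_t\le h_N:=\max_i\int_{t_i}^{t_{i+1}}(\pi^i_u-\pi^{i+1}_u)\,du .$$
This is clear for $j=N$. If $t<t_j$, then $\pi^j<0$ on $[t,t_j)$, so $R^j_t\le R^j_{t_j}$ by Lemma 3.1(ii). Let $t\ge t_j$. If $R^{j+1}_t>0$, then $R^j_t=R^{j+1}_t$. Otherwise (3.1) gives the bound, because $\sigma_{j+1}(t)\le t\vee t_{j+1}$ by Lemma 3.1(iv). Since $D$ is Lipschitz and $q\mapsto e^{-(r-\mu)\tau_q(0)}$ is uniformly continuous on $[0,1]$, we have $h_N=o(1/N)$. Thus $\Lambda_N=o(1/N)$.

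For large $N$, choose $j$ with $y'\le X_{t_j}<X_{t_{j+1}}\le z$. Let $\sigma=\sigma_{j+1}(t_j)\in[t_j,t_{j+1}]$. By (B.1) and Lemma 3.1(i) and (ii),
$$\ell_{t_j}+\ell_{t_{j+1}}\ \ge\ R^j_{t_j}+R^{j+1}_{t_{j+1}}\ \ge\ \int_{t_j}^\sigma\pi^j_t\,dt-\int_\sigma^{t_{j+1}}\pi^{j+1}_t\,dt .$$
For $i=j,j+1$ we have $\pi^i_t=rIe^{-rt}(e^{\mu(t-t_i)}-1)$. The right-hand side is therefore at least a positive constant times $(t_{j+1}-t_j)^2$. As $D'$ is bounded away from zero, this is at least a positive constant times $N^{-2}$. So one of $X_{t_j}$ and $X_{t_{j+1}}$ can serve as $x_N$.

*Step 2: the second lottery.* Let $k_1$ firms be active at a stopping time $\zeta$. We claim that there is an equilibrium from $\zeta$ in which active firms have rent $R^{k_1}_\zeta$ and every waiting firm has a rent of at least $\alpha\ell_\zeta\mathbf 1_{\{X_\zeta\ge a\}}$.

Where $X_\zeta<a$ or $\ell_\zeta=0$, use a queue. Elsewhere $J_\zeta\ge k_2$ by (B.4). Let $e_C$ be a queue headed by $A\setminus C$ and $B_C$. These firms and all active ones have rent $\ell_\zeta=R^{k_1}_\zeta$. Every other waiting firm belongs to some group, so its average rent is at least $\alpha\ell_\zeta\ge\kappa\ell_\zeta$. Lemma A.1(iii) and (B.4) give the claim.

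*Step 3: the wait.* Consider the event $\{T_y<\infty,\ X_{T_y}=y\}$. In Steps 3 and 4 we take $T_y$ as the origin of time. Expectations are then conditional on $\mathcal F_{T_y}$, and rents are measured in units of $e^{-rT_y}$.

Let $k_1$ firms be active. Let $\zeta_0$ be the minimum of $\eta$ and the first exit time from $[a,z]$. Then $0<\zeta_0\le\bar\tau$. We construct a stopping time $\zeta\le\zeta_0$ such that, for large $N$,
$$\alpha E_\tau\bigl[\ell_\zeta\mathbf 1_{\{X_\zeta\ge a\}}\bigr]\ge\kappa\ell_\tau\ \text{ on }\{\tau\le\zeta,\ \tau<\zeta_0\}\text{ for all }\tau\in\mathcal T,\qquad P[\zeta\ge H_{y'}]\ge c/3.\tag{B.6}$$

If $\lambda_N(x_N)=0$, then $\Lambda_N=0$ and $\zeta=\zeta_0$ works. Otherwise define the bounded, nonnegative, right-continuous process
$$Y_t=\frac{2\kappa}\alpha\,\ell_t\quad(t<\zeta_0),\qquad Y_t=\ell_\eta\mathbf 1_{\{\eta=\zeta_0<\infty\}}\quad(t\ge\zeta_0).$$
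Let $U$ be its Snell envelope and $\zeta=\inf\{t:Y_t\ge U_t/2\}\le\zeta_0$. By a standard result on approximately optimal stopping times, $U$ is a martingale on $[0,\zeta]$ and $Y_\zeta\ge U_\zeta/2$ (El Karoui, 1981; Karatzas and Shreve, 1998, Appendix D).

We have $Y_\zeta\le\ell_\zeta\mathbf 1_{\{X_\zeta\ge a\}}$, and $E_\tau Y_\zeta\ge U_\tau/2\ge Y_\tau/2$ on $\{\tau\le\zeta\}$. This gives the first part of (B.6). For the second, (B.5) yields
$$c\,\lambda_N(x_N)\le U_0\le2EY_\zeta\le\frac{4\kappa}\alpha\Lambda_N+2\lambda_N(x_N)\,P[\zeta\ge H_{y'}]$$
and $\kappa\Lambda_N/\lambda_N(x_N)\le5\varepsilon_N/\delta\to0$.

By (B.4), (B.6) and Lemma A.1(i), it is an equilibrium to wait until $\zeta$ and then play as in Step 2. At time $0$ it gives each waiting firm a rent of at least $\kappa\ell_0\ge w_0^{k_1+1}$.

Now consider an active firm. By (B.4), $\sigma_j(0)=0$ for $j\le k^*$, and hence $R^{k_1}_0\ge0$. Lemma 3.1(ii) bounds its rent from below by
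$$E\int_0^\zeta(\pi^{k_1}_t-\pi^{k^*}_t)\,dt\ \ge\ a\bigl(D(\tfrac{k_1}N)-D(\tfrac{k^*}N)\bigr)\,E\int_0^\zeta e^{-rt}\,dt .$$
Choose $t_0>0$ with $P[H_{y'}<t_0]\le c/6$. Then $P[\zeta\ge t_0]\ge c/6$. Since $k^*-k_1\ge\delta N/5$, the rent is at least a constant $b>0$ that depends neither on $N$ nor on $k$.

*Step 4: the first lottery.* With $k$ firms active at time $0$, let $e_C$ admit $(A\setminus C)\cup B_C$ and continue as in Step 3. This is an equilibrium by Lemma A.1(ii). The members of $A$ have the same rent for every $C$, because $k_1$ and $\zeta$ do not depend on $C$. Every other waiting firm has an average rent of at least $\alpha b$, which exceeds $\lambda_N(y)$ for large $N$ by (B.3). Lemma A.1(iii) gives an equilibrium in which every firm has a rent of at least $\alpha b$.

*Step 5: the reserve.* Return to the original time scale and put
$$Z=\alpha b\,e^{-rT_y}\mathbf 1_{\{T_y<\infty,\ X_{T_y}=y\}}.$$
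Where $X_{T_y}>y$, use a queue. Its rents are nonnegative by (B.4) and Lemma 3.1(i). All these equilibria end in a queue that starts no later than $\bar\tau$, so (R1) holds.

For (R2), Lemmas 3.1(iii) and A.2(ii) give an $\underline x\in(0,y)$, independent of $N$, with $\lambda_N=0$ on $(0,\underline x)$. For $x\in[\underline x,y)$, Lemma A.2(iii) gives $E_x[e^{-rT_y};X_{T_y}=y]\ge c'>0$. By (B.3), $\lambda_N(x)\le\omega_NG(y)\le\alpha bc'$ for large $N$. ∎

**Proof of Theorem 4.2.** Part (iii) combines Proposition 4.1 and Theorem 3.4. Viability is necessary in (i) and (ii) by Proposition 3.5. Under free entry it is the condition stated in (i).

For sufficiency, let $y_n\uparrow x_F$ with $y_n<x_F$. Then $T_{y_n}\uparrow\bar\tau$, because $X$ is quasi-left-continuous and does not explode. Every viable path satisfies $Q\le\bar q$. Indeed, if $\bar q<1$, then $V^Q_{\theta(\bar q)}<0=F_{\theta(\bar q)}$ on $\{\theta(\bar q)<\infty\}$. Proposition 4.1 and Theorem 3.6 now apply.

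Finally, consider case (c) with $\bar\tau<\infty$. We show by induction on the number of waiting firms that all of them invest at once in any subgame at $\vartheta\ge\bar\tau$. If the first investment occurs at $\tau$, the remaining firms follow at $\tau$ by the induction hypothesis. Each waiting firm thus has the rent $-E_\vartheta\int_\vartheta^\tau\pi_t(1)\,dt$. This rent is nonnegative by Step 1 in the proof of Proposition 3.5. As $\pi_t(1)>0$ for $t>\bar\tau$, it follows that $\tau=\vartheta$. Hence every equilibrium path, and every limit outcome, equals $1$ on $[\bar\tau,\infty)$. ∎

**Proof of Corollary 4.3.** Equilibrium payoffs are nonnegative. Their average is at most $W^*$, because $Q^N$ is an entry path for fixed draws.

Given any entry path $Q$, let $Q'_t=\int_{[0,t]}\mathbf 1_{\{V^Q_s\ge0\}}\,dQ_s$. Then $Q'\le Q$, so $V^{Q'}\ge V^Q$ and $Q'$ is viable. Moreover,
$$W(Q')=E\int V^{Q'}_t\,dQ'_t\ \ge\ E\int(V^Q_t)^+\,dQ_t\ \ge\ W(Q).$$
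The paths $hQ'$ with $h\in[0,1]$ are viable as well, and $W$ is continuous with respect to $d$. By Theorem 4.2(i), every number in $[0,W(Q')]$ is a limit of average equilibrium payoffs. This covers $[0,W^*)$, and a diagonal sequence gives $W^*$. ∎
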